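\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An elementary proof of the Sobolev norm inconsistency\\ of kernel interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yang's lower bounds for the error of minimum-norm kernel interpolation in the norms between $L^2$ and the reproducing kernel Hilbert space. The proof compares two $n\times n$ matrices and applies Markov's inequality once. It needs neither regularization nor operator concentration. It also gives a stronger result: with embedding index $\alpha^*$ and eigenvalue decay rate $\beta$, the error diverges for every smoothness index above $\alpha^*-1/\beta$, where the earlier threshold was $3(\alpha^*-1/\beta)$.
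\end{abstract}

\section{Introduction}

An estimator that fits noisy data exactly can still predict well in high dimension \citep{bartlett2020,liang2020}. For the usual kernels in fixed dimension, this benign overfitting does not occur. Inconsistency of minimum-norm interpolation in $L^2$ was proved by \citet{rakhlin2019} for the Laplace kernel in odd dimensions, by \citet{buchholz2022} for a range of Sobolev kernels, and by \citet{haas2023} for Sobolev dot-product kernels on spheres. More recently, \citet{karhadkar2026} treated Sobolev spaces that are not Hilbert spaces. All of these results concern particular input spaces and function classes.

This paper is about the general case, where only spectral information is available. Let $\cH$ be a reproducing kernel Hilbert space (RKHS) with a bounded kernel, and let $\widehat f_n$ be the function of least $\cH$-norm that passes through $n$ independent noisy samples. Suppose that the kernel has eigenvalues $\mu_j\asymp(j(\log j)^\zeta)^{-\beta}$ and embedding index $\alpha^*$ (see Section \ref{sec:prelim}). The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparisons up to positive constant factors. For H\"older continuous kernels with $\zeta=0$ and $\alpha^*=1/\beta$, \citet{li2024} showed that the $L^2$ error of $\widehat f_n$ cannot decay at a polynomial rate. \citet{yang2025} obtained lower bounds for all bounded kernels with the above decay, in the norms of the power spaces $[\cH]_\nu^\gamma$, $0\le\gamma<1$. These bounds diverge when $\gamma>3(\alpha^*-1/\beta)$, and Yang asked whether this threshold can be lowered.

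The only proof of Yang's theorem that we know is the original one, which refines the method of \citet{li2024}. It passes from interpolation to ridge regression, and then replaces the empirical covariance operator by the population one, using an operator Bernstein inequality and a Neumann series. A second approximation uses Hoeffding's inequality. Finally, the main term is estimated by an integral and balanced against the two approximation errors.

We work with the interpolant itself and use none of these steps. Its variance is large as soon as many eigenfunctions have leverage scores close to one. The scores always add up to $n$, so lowering the first $k$ eigenvalues to the common value $\mu_k$ can only decrease the total score of the first $k$ eigenfunctions. After this change, each score is bounded from below by expanding a square, and what remains is the variance of a sample mean. The outcome is an explicit bound for every sample size, with no assumption on the decay of the eigenvalues (Theorem \ref{thm:main}). It implies both parts of Yang's theorem (Corollary \ref{cor:yang}) and lowers the threshold to $\alpha^*-1/\beta$.

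Several ingredients are known. Splitting the variance along eigenvectors and applying the Cauchy--Schwarz inequality is how \citet{bartlett2020} begin their lower bound for independent sub-Gaussian features. The leverage scores are the learnabilities of \citet[Section 3]{simon2023}, who show that they lie in $[0,1]$, sum to $n$, and depend monotonically on each eigenvalue. Comparison with a kernel whose leading eigenvalues are equal is used by \citet{belhadji2019} for quadrature with determinantal nodes; they raise these eigenvalues to $\mu_1$, whereas we lower them. The square that we expand is the standard comparison of optimal quadrature weights with Monte Carlo weights. Our contribution is to combine these facts so that second moments suffice. We prove each of them in the form we need.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} states three short lemmas and derives the lower bounds from them. The lemmas are proved in Section \ref{sec:proofs}.

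\section{Preliminaries}\label{sec:prelim}

Throughout, $(\cX,\nu)$ is a probability space and $K$ is a bounded measurable kernel on $\cX$ whose RKHS $\cH$ is separable. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu)$ and $|\cdot|$ for the Euclidean norm. A function and its class in $L^2(\nu)$ are denoted by the same letter.

The one result that we quote is the spectral theorem for the embedding of $\cH$ into $L^2(\nu)$ \citep[Lemma 2.12]{steinwart2012}. Let $\cH_0=\{f\in\cH:f=0\ \nu\text{-a.e.}\}$. There are eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ and functions $e_j\in\cH$ such that $(e_j)$ is orthonormal in $L^2(\nu)$ and $(\sqrt{\mu_j}e_j)$ is an orthonormal basis of $\cH_0^\perp\subseteq\cH$. As in \citet{yang2025}, we suppose that there are infinitely many eigenvalues. The members of a countable orthonormal basis of $\cH_0$ all vanish outside a single null set. Hence the reproducing property gives
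\begin{equation}\label{eq:mercer}
K(\cdot,x)=\sum_{j=1}^\infty\mu_je_j(x)e_j\qquad\text{for $\nu$-almost all }x,
\end{equation}
with convergence in $\cH$, and therefore pointwise and in $L^2(\nu)$.

For $s\ge0$, the power space $[\cH]_\nu^s$ consists of those $f$ in the $L^2(\nu)$-closed span of $(e_j)$ for which
\[
\|f\|_s^2:=\sum_{j=1}^\infty\mu_j^{-s}\langle f,e_j\rangle^2<\infty.
\]
Let $M_\alpha\in(0,\infty]$ be the supremum of $\|f\|_{L^\infty(\nu)}$ over the unit ball of $[\cH]_\nu^\alpha$. Boundedness of $K$ gives $M_1<\infty$. The embedding index is
\[
\alpha^*:=\inf\{\alpha\in(0,1]:M_\alpha<\infty\}.
\]
If $M_\alpha<\infty$, then for almost all $x$ the inequality $|\sum_jc_j\mu_j^{\alpha/2}e_j(x)|\le M_\alpha$ holds simultaneously for the countably many finite rational sequences $c$ with $|c|\le1$. Taking the supremum over $c$ gives the familiar bound (compare \citealp[Theorem 9]{fischer2020})
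\begin{equation}\label{eq:emb}
\sum_{j=1}^\infty\mu_j^\alpha e_j(x)^2\le M_\alpha^2\qquad\text{for $\nu$-almost all }x.
\end{equation}

\section{Main results}\label{sec:main}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent samples from a distribution $P$ on $\cX\times\bR$ with marginal $\nu$ and $\bE[y^2]<\infty$. Put $X=(x_1,\dots,x_n)$, $Y=(y_1,\dots,y_n)^\intercal$ and $f_P^*(x)=\bE[y|x]$.

\begin{assumption}[Noise condition]\label{ass:noise}
For some $\sigma>0$, we have $\operatorname{Var}(y|x)\ge\sigma^2$ for $\nu$-almost all $x$.
\end{assumption}

Following \citet{yang2025}, we take the kernel matrix $G=(K(x_i,x_{i'}))_{i,i'=1}^n$ to be invertible; the singular case is covered at the end of this section. The minimum-norm interpolant is then
\[
\widehat f_n=\sum_{i=1}^n(G^{-1}Y)_i\,K(\cdot,x_i).
\]
We fix $0\le\gamma<1$, suppose that $f_P^*\in[\cH]_\nu^\gamma$, and study the error
\[
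\cE_\gamma(X):=\bE\left[\|\widehat f_n-f_P^*\|_\gamma^2\,\middle|\,X\right].
\]
For each eigenfunction, define two vectors in $\bR^n$ and a leverage score by
\[
z_j:=(e_j(x_1),\dots,e_j(x_n))^\intercal,\qquad v_j:=\mu_jG^{-1}z_j,\qquad p_j:=v_j^\intercal z_j.
\]
The first lemma is the usual bound of the error by the variance.

\begin{lemma}\label{lem:variance}
Under Assumption \ref{ass:noise}, almost surely, $\cE_\gamma(X)\ge\sigma^2\sum_{j=1}^\infty\mu_j^{-\gamma}|v_j|^2$.
\end{lemma}

Since $p_j\le|v_j||z_j|$, we want many indices $j$ for which $p_j$ is of order one and $|z_j|^2$ is of order $n$. A single random variable controls both requirements. Given $k\ge1$, put
\begin{equation}\label{eq:D}
w_l:=\min\Big\{1,\frac{\mu_l}{\mu_k}\Big\},\qquad a_{jl}:=\frac{z_j^\intercal z_l}{n},\qquad D_k:=\sum_{j=1}^k\sum_{l=1}^\infty w_l\,(a_{jl}-\one_{j=l})^2.
\end{equation}
Thus $D_k$ measures how far the eigenfunctions are from being orthonormal on the sample. Note that $w_l=1$ for $l\le k$. The next lemma is the key step, and its proof is pure linear algebra.

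\begin{lemma}\label{lem:scores}
Almost surely, $p_j\le1$ for all $j$, and $\sum_{j=1}^k(1-p_j)\le D_k$.
\end{lemma}

The distribution of the inputs enters through a second moment.

\begin{lemma}\label{lem:moment}
Let $B_k:=\|\sum_{l}w_le_l^2\|_{L^\infty(\nu)}$. Then $\bE[D_k]\le kB_k/n$, and $B_k\le M_\alpha^2\mu_k^{-\alpha}$ for every $\alpha\in(0,1]$.
\end{lemma}

Together, the three lemmas give a bound for every sample size.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:noise} hold, let $0\le\gamma<1$ and let $f_P^*\in[\cH]_\nu^\gamma$. For all integers $m,n\ge1$, with probability at least $1-4B_{2m}/n$ over $X$,
\[
\cE_\gamma(X)\ge\frac{\sigma^2m}{8n\,\mu_m^\gamma}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:moment} and Markov's inequality, $D_{2m}\le m/2$ with probability at least $1-4B_{2m}/n$. We work on this event and put $J=\{m+1,\dots,2m\}$. Lemma \ref{lem:scores} gives
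\[
\sum_{j\in J}p_j\ge m-\sum_{j=1}^{2m}(1-p_j)\ge\frac m2.
\]
Keeping only diagonal terms in \eqref{eq:D} shows that $\sum_{j\in J}(a_{jj}-1)^2\le m/2$. Hence $\sum_{j\in J}a_{jj}\le m+\sqrt{m\cdot m/2}\le2m$, that is, $\sum_{j\in J}|z_j|^2\le2mn$. By the Cauchy--Schwarz inequality,
\[
\frac{m^2}{4}\le\Big(\sum_{j\in J}v_j^\intercal z_j\Big)^2\le2mn\sum_{j\in J}|v_j|^2.
\]
So $\sum_{j\in J}|v_j|^2\ge m/(8n)$. Since $\mu_j\le\mu_m$ for $j\in J$, Lemma \ref{lem:variance} gives the claim.
\end{proof}

To obtain rates, it remains to choose $m$.

\begin{assumption}[Eigenvalue decay]\label{ass:evd}
For some $\beta>1$ and $\zeta\in\bR$, we have $\mu_j\asymp(j(\log j)^\zeta)^{-\beta}$, $j\ge2$.
\end{assumption}

Part (2) of the following corollary is the main theorem of \citet[Theorem 3.7]{yang2025}.

\begin{corollary}\label{cor:yang}
Let Assumptions \ref{ass:noise} and \ref{ass:evd} hold, let $0\le\gamma<1$ and let $f_P^*\in[\cH]_\nu^\gamma$. Fix $\epsilon>0$ and $\delta\in(0,1)$. For all sufficiently large $n$, each bound below holds with probability at least $1-\delta$ over $X$.
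\begin{enumerate}
\item[\textnormal{(1)}] If $\alpha\in(0,1]$ and $M_\alpha<\infty$, then, with $c_\delta>0$ independent of $n$ and $\sigma$,
\begin{equation}\label{eq:rate}
\cE_\gamma(X)\ge c_\delta\,\sigma^2\,n^{\frac{\gamma-(\alpha-1/\beta)}{\alpha}}(\log n)^{-\zeta}.
\end{equation}
\item[\textnormal{(2)}] We have
\begin{equation}\label{eq:yang1}
\cE_\gamma(X)\ge\sigma^2\,n^{\frac{\gamma-3(\alpha^*-1/\beta)}{3\alpha^*-2/\beta}-\epsilon},
\end{equation}
and, if $M_{\alpha^*}<\infty$,
\begin{equation}\label{eq:yang2}
\cE_\gamma(X)\ge\sigma^2\,n^{\frac{\gamma-3(\alpha^*-1/\beta)}{3\alpha^*-2/\beta}}(\log n)^{-\frac{\gamma+1/\beta}{3\alpha^*-2/\beta}(1+2\zeta)-\epsilon}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\theta=\gamma+1/\beta$.

(1) Take $m=\lfloor c\,n^{1/(\alpha\beta)}(\log n)^{-\zeta}\rfloor$ with $c>0$. Then $\log m/\log n\to1/(\alpha\beta)$. For large $n$, Assumption \ref{ass:evd} therefore gives $\mu_m\asymp\mu_{2m}\asymp c^{-\beta}n^{-1/\alpha}$, with implied constants independent of $c$. By Lemma \ref{lem:moment}, $4B_{2m}/n\lesssim c^{\alpha\beta}$, so we can fix $c$ small enough that $4B_{2m}/n\le\delta$. The bound of Theorem \ref{thm:main} is then of order $\sigma^2n^{\theta/\alpha-1}(\log n)^{-\zeta}$, which is \eqref{eq:rate}.

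(2) It suffices to find $\alpha$ for which the right side of \eqref{eq:rate}, divided by the claimed bound, tends to infinity. Integrating \eqref{eq:emb} shows that $M_\alpha<\infty$ implies $\sum_j\mu_j^\alpha<\infty$. This forces $\alpha\ge1/\beta$, with equality only if $\zeta>1$. In particular, $A:=3\alpha^*-2/\beta\ge\alpha^*>0$. The exponents of $n$ in \eqref{eq:rate}, \eqref{eq:yang1} and \eqref{eq:yang2} are, respectively,
\[
\theta/\alpha-1,\qquad\theta/A-1-\epsilon,\qquad\theta/A-1.
\]
For \eqref{eq:yang1}, choose $\alpha$ with $M_\alpha<\infty$ so close to $\alpha^*$ that $\theta/\alpha>\theta/A-\epsilon$. For \eqref{eq:yang2}, choose $\alpha=\alpha^*$. If $\alpha^*>1/\beta$, then $A>\alpha^*$ and \eqref{eq:rate} has the larger power of $n$. If $\alpha^*=1/\beta$, the powers of $n$ agree. In that case $\zeta>1$ and $\theta/A\ge1$, so $\zeta<(\theta/A)(1+2\zeta)$ and \eqref{eq:rate} has the larger power of $\log n$.
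\end{proof}

Taking $\alpha$ close to $\alpha^*$ in \eqref{eq:rate} shows that $\cE_\gamma(X)\to\infty$ in probability whenever $\gamma>\alpha^*-1/\beta$. This is the improved threshold announced in the introduction. When $B_k$ can be estimated directly, Theorem \ref{thm:main} also gives inconsistency in $L^2$.

\begin{example}[Bounded eigenfunctions and dot-product kernels]
Under Assumption \ref{ass:evd}, $\sum_lw_l=k+\mu_k^{-1}\sum_{l>k}\mu_l\lesssim k$. If $\sup_l\|e_l\|_{L^\infty(\nu)}<\infty$, it follows that $B_k\lesssim k$. The same holds for a dot-product kernel on a sphere with the uniform measure. There the addition formula for spherical harmonics shows that $\sum_lw_le_l^2$ is almost everywhere constant, and hence equal to its integral $\sum_lw_l$. In both cases, Theorem \ref{thm:main} with $m=\lfloor c\delta n\rfloor$ and small $c$ gives $\cE_0(X)\gtrsim\delta\sigma^2$ with probability at least $1-\delta$, for all large $n$.
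\end{example}

Invertibility of $G$ is needed only for the interpolant to exist. If $G$ is singular, define $\widehat f_n$ and $v_j$ with its pseudoinverse. The proofs below remain valid when the matrices $G$ and $L$ of Subsection \ref{sec:scores} are restricted to their common range $\operatorname{span}\{z_j:j\ge1\}$. The only change is that both sums in \eqref{eq:trace} equal the dimension of this range.

\section{Proofs of technical results}\label{sec:proofs}

In the first two proofs we assume that \eqref{eq:mercer} holds at $x_1,\dots,x_n$, as it does almost surely.

\subsection{Proof of Lemma \ref{lem:variance}}

By \eqref{eq:mercer}, $\langle K(\cdot,x_i),e_j\rangle=\mu_je_j(x_i)$, so $\langle\widehat f_n,e_j\rangle=\mu_jz_j^\intercal G^{-1}Y=v_j^\intercal Y$. Given $X$, the labels are independent with variances at least $\sigma^2$. Therefore
\[
\bE\left[\langle\widehat f_n-f_P^*,e_j\rangle^2\,\middle|\,X\right]\ge\operatorname{Var}(v_j^\intercal Y\,|\,X)\ge\sigma^2|v_j|^2.
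\]
Multiply by $\mu_j^{-\gamma}$ and sum over $j$. \qed

\subsection{Proof of Lemma \ref{lem:scores}}\label{sec:scores}

By \eqref{eq:mercer}, $G=\sum_l\mu_lz_lz_l^\intercal$. Hence $\mu_jp_j=v_j^\intercal Gv_j\ge\mu_j(v_j^\intercal z_j)^2=\mu_jp_j^2$, which gives $p_j\le1$.

Now replace the eigenvalues $\mu_l$ by the capped weights $w_l$, and set
\[
L:=\sum_{l=1}^\infty w_lz_lz_l^\intercal,\qquad q_j:=w_j\,z_j^\intercal L^{-1}z_j.
\]
Since $\mu_l/\mu_1\le w_l\le\mu_l/\mu_k$, we have $G/\mu_1\preceq L\preceq G/\mu_k$ in the positive semi-definite order. So $L$ is indeed invertible, and $G^{-1}\preceq L^{-1}/\mu_k$. For $j>k$ we have $w_j=\mu_j/\mu_k$, and it follows that $p_j\le q_j$. On the other hand, the two families of scores have the same total:
\begin{equation}\label{eq:trace}
\sum_{j=1}^\infty p_j=\tr(G^{-1}G)=n=\tr(L^{-1}L)=\sum_{j=1}^\infty q_j.
\end{equation}
Consequently $\sum_{j\le k}p_j\ge\sum_{j\le k}q_j$.

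For $j\le k$ we have $w_j=1$, and
\[
0\le\big|L^{-1/2}z_j-n^{-1}L^{1/2}z_j\big|^2=q_j-2a_{jj}+\sum_{l=1}^\infty w_la_{jl}^2=q_j-1+\sum_{l=1}^\infty w_l(a_{jl}-\one_{j=l})^2.
\]
Summing over $j\le k$ gives $\sum_{j\le k}(1-p_j)\le\sum_{j\le k}(1-q_j)\le D_k$. \qed

\subsection{Proof of Lemma \ref{lem:moment}}

The number $a_{jl}$ is the average of the $n$ independent variables $e_j(x_i)e_l(x_i)$, each with mean $\one_{j=l}$. Its variance is thus at most $n^{-1}\int e_j^2e_l^2\,d\nu$, and
\[
\bE[D_k]\le\frac1n\sum_{j=1}^k\int_\cX e_j^2\sum_{l=1}^\infty w_le_l^2\,d\nu\le\frac{kB_k}{n}.
\]
Finally, $\min\{1,t\}\le t^\alpha$ for $t\ge0$ and $0<\alpha\le1$. Hence $w_l\le\mu_l^\alpha\mu_k^{-\alpha}$, and \eqref{eq:emb} gives $B_k\le M_\alpha^2\mu_k^{-\alpha}$. \qed

\end{document}
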